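# Some minimax theory for functional regression with a nonperiodic stationary Gaussian regressor

Claude

*Autonomous unpublished manuscript*

**Abstract:** The theory of Ruymgaart, Wang and Wei for functional regression rests on known eigenvectors of the covariance operator and is motivated by stationary regressors. Stationarity yields the trigonometric eigenfunctions, however, only if the regressor is also periodic. We ask whether it suffices by itself for inference on a Fourier coefficient of the regression function, uniformly over all regression functions that keep the response variance bounded. The model is Gaussian, and the stationary covariance operator lies between the operators with spectral densities $(1+|x|)^{-a}$ and $L(1+|x|)^{-b}$, where $a\ge b>1$. If $a=b$, the minimax mean squared error is of order $1/n$. If $a>b$, however small the difference, and $L$ is large enough, there is no uniformly consistent estimator. In that case no test can guarantee more power than its level against a certain fixed nonzero value of the coefficient.

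*Keywords and phrases:* Functional regression, stationary regressor, minimax lower bound, testing linear hypotheses, entire functions.

## 1. Introduction

Ruymgaart, Wang and Wei [13] study functional linear regression when the eigenvectors of the covariance operator are known. They project the sample covariance operator onto the operators having these eigenvectors, and obtain a simple estimator together with tests of linear hypotheses. Their motivation is a stationary regressor on $[0,1]$, to which they ascribe the eigenfunctions

$$p_1(t)=1,\qquad p_{2k}(t)=\sqrt2\cos2\pi kt,\qquad p_{2k+1}(t)=\sqrt2\sin2\pi kt,\qquad k\in\mathbb N. \tag{1.1}$$

This requires periodicity. The Ornstein–Uhlenbeck kernel $e^{-|s-t|}$, for instance, maps $p_1$ to $2-e^{-t}-e^{t-1}$. Comte and Johannes [6] assume periodicity explicitly and conclude by asking about the nonperiodic case.

Known eigenvectors have a strong consequence. In the Gaussian model, each coefficient $\langle f,p_j\rangle$ of the regression function $f$ can be estimated at rate $n^{-1/2}$, uniformly over all $f$ for which the response variance is bounded (Remark 2.1). We determine how far this extends to nonperiodic stationary regressors under polynomial bounds on the covariance. Let $R_n(a,b,L)$ be the minimax mean squared error for one coefficient over the Gaussian model described in the abstract. We prove that

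$$R_n(a,b,L)\asymp\begin{cases}n^{-1},& a=b,\quad L\ge1,\\ 1,& a>b,\quad L\ge L_0,\end{cases} \tag{1.2}$$

where $L_0$ depends on $a$, $b$ and the coefficient. No intermediate rate occurs in these classes. Without stationarity the risk is of order 1 already for $a=b$ and $L=3$ (Remark 6.1).

Cai and Hall [4] and Johannes and Schenk [7] obtain minimax rates for linear functionals when $f$ lies in a smoothness class, which is not assumed here. Closer to our problem is the work of Bradic, Fan and Zhu [1] on high-dimensional regression with dense coefficients. They attain the parametric rate when the relevant row of the precision matrix is known or sufficiently sparse, and give lower bounds otherwise. Lu [10] shows that the parametric rate is lost for an unknown well-conditioned covariance once the ratio of dimension to sample size stays above one. Lundborg, Shah and Peters [11] prove that the significance of one Gaussian functional regressor, given another, cannot be tested without further assumptions.

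These lower bounds use covariance perturbations that need not preserve stationarity, and the first line of (1.2) shows that this matters. The last step of our lower bound is a mixture argument of the kind used by Cai and Guo [3] and in [1]. The new part is the construction of such a mixture from stationary processes, within an arbitrarily small polynomial gap. Our upper bound combines three existing ideas: projecting the sample covariance [13], averaging along diagonals as in Cai, Ren and Zhou [5], and Richardson iteration in frame coordinates as in Stevenson [14].

Section 2 contains the model. A projected sample covariance is studied in Section 3 and used in Section 4 to prove the first line of (1.2). Section 5 introduces an entire function, at whose zeros spectral lines are placed in Section 6. This gives the second line of (1.2) and its consequences for testing.

## 2. The model, the classes of regressors, and notation

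Let $\mathbb H$ be the real space $L^2(0,1)$. We observe $n$ independent copies of $(X,\eta)$, where

$$\eta=\langle X,f\rangle+\epsilon,\qquad f\in\mathbb H. \tag{2.1}$$

Here $X$ is centered Gaussian with covariance operator $\Sigma$, and $\epsilon$ is Normal$(0,v^2)$ and independent of $X$. An intercept and an unknown mean could be removed by differencing pairs of observations.

Write $[x]=1+|x|$ and, for $g\in\mathbb H$ and $s\in\mathbb R$,

$$\hat g(x)=\int_0^1g(t)e^{2\pi ix(t-1/2)}\,dt,\qquad \|g\|_s^2=\int_{\mathbb R}|\hat g(x)|^2[x]^{-s}\,dx.$$

We call $\Sigma$ *stationary* if its kernel is a continuous function of the time difference. By Krein's theorem [8], a continuous positive definite function on a symmetric interval extends to one on the line. Hence there is a finite symmetric measure $\nu$ such that $\langle g,\Sigma g\rangle=\int|\hat g|^2d\nu$.

**Assumption 2.1.** For given $a\ge b>1$ and $L\ge1$, the operator $\Sigma$ belongs to the class $\mathcal S(a,b,L)$ of stationary covariance operators satisfying

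$$\|g\|_a^2\le\langle g,\Sigma g\rangle\le L\|g\|_b^2,\qquad g\in\mathbb H. \tag{2.2}$$

Moreover, $\operatorname{Var}\eta=\langle f,\Sigma f\rangle+v^2\le1$.

Condition (2.2) holds, for example, for every spectral density between $[x]^{-a}$ and $L[x]^{-b}$. It also permits spectral lines.

Fix one function $p$ from (1.1), let $\theta=\langle f,p\rangle$, and put

$$R_n(a,b,L)=\inf_{\hat\theta}\ \sup_{\Sigma,f,v}\ \mathbb E(\hat\theta-\theta)^2,$$

with the supremum taken under Assumption 2.1.

**Remark 2.1.** Periodic regressors violate the first inequality in (2.2), but they provide the benchmark. If $\Sigma p=\sigma^2p$ with $\sigma>0$, then $\eta-\theta\langle X,p\rangle$ is independent of $\langle X,p\rangle$. With regularization parameter zero, the $p$-coefficient of the estimator in [13] is the slope of the simple regression of $\eta$ on $\langle X,p\rangle$. For $n>3$ it is unbiased, with variance

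$$\frac{\operatorname{Var}\eta-\sigma^2\theta^2}{(n-3)\sigma^2},$$

whatever the other eigenvalues are.

Let $\mathcal H_\Sigma$ be the completion of $\mathbb H$ for the inner product $\langle g,h\rangle_\Sigma=\langle g,\Sigma h\rangle$. If $h\in C^\infty[0,1]$, smooth extension and Parseval's identity give

$$|\langle g,h\rangle|\le C\|g\|_s, \tag{2.3}$$

where $C$ depends on $s$ and on bounds for finitely many derivatives of $h$. Consequently there is a $w\in\mathcal H_\Sigma$ with

$$\langle g,w\rangle_\Sigma=\langle g,p\rangle\quad(g\in\mathbb H),\qquad\|w\|_\Sigma\le C(a,p). \tag{2.4}$$

We also need a weighted form of the Plancherel–Pólya inequality (cf. [9]).

**Lemma 2.1.** *For $s\in\mathbb R$ and $g\in\mathbb H$,*

$$\sum_{k\in\mathbb Z}[k]^{-s}\sup_{k\le x\le k+1}\big(|\hat g(x)|^2+|\hat g'(x)|^2\big)\le C_s\|g\|_s^2.$$

*Proof.* We have $\hat g=\hat g*\chi$ for a Schwartz function $\chi$ whose Fourier transform equals 1 on $[-\frac12,\frac12]$. By the Cauchy–Schwarz inequality, the supremum is at most $C_s\int|\hat g(y)|^2[k-y]^{-|s|-2}dy$. Use $[k]^{-s}\le[y]^{-s}[k-y]^{|s|}$ and sum over $k$. □

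## 3. The projected sample covariance

In this section and the next, $a=b$, and the positive constants $c,C$ depend only on $a,L,p$. We use a multilevel system of the type introduced in [2], in which each positive level consists of translates of one function.

Fix an integer $r>a/2+1$ and an orthonormal Daubechies scaling function $\phi\in C^{r+2}$ with support $[0,m]$, $m>1$. Put $\phi_{jk}(t)=2^{j/2}\phi(2^jt-k)$ and $\sigma=r-a/2$. Level $j\ge1$, which is empty if $2^j<m$, consists of

$$\psi_{jk}=2^{-j\sigma}\phi_{jk}^{(r)},\qquad0\le k\le2^j-m.$$

Level 0 consists of $r$ functions $\psi_{0k}\in C_c^\infty(0,1)$ with $\int t^i\psi_{0k}\,dt=\delta_{ik}$ for $0\le i,k<r$. For $\alpha=(j,k)$ write $|\alpha|=j$, and define

$$\Psi x=\sum_\alpha x_\alpha\psi_\alpha,\qquad T_{\alpha\beta}=\langle\psi_\alpha,\Sigma\psi_\beta\rangle,\qquad y_\alpha=\langle\psi_\alpha,p\rangle.$$

Let $T_{jj'}$ and $y_j$ denote the blocks belonging to the indicated levels.

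**Lemma 3.1.** *We have $\|T_{jj'}\|\le C2^{-|j-j'|}$ and $\|y_j\|\le C2^{-j}$. The map $\Psi:\ell^2\to\mathcal H_\Sigma$ is bounded, $T=\Psi^*\Psi$, and $cI\le\Psi\Psi^*\le CI$.*

*Proof.* Let $x$ be supported on level $j\ge1$. A change of variable gives

$$\|\Psi x\|_s^2=2^{ja}\int\Big|\sum_kx_{jk}e^{2\pi iku}\Big|^2|\Phi(u)|^2[2^ju]^{-s}\,du,$$

where $\Phi$, the Fourier transform of $\phi^{(r)}$, satisfies $|\Phi(u)|\le C\min(|u|^r,|u|^{-2})$. Since $-1<a-2<a+2<2r$, summation over unit intervals yields

$$\|\Psi x\|_{a\pm2}\le C2^{\mp j}\|x\|. \tag{3.1}$$

This is trivially true on level 0 as well. With (2.3) it gives the bound on $y_j$.

Take a real $\chi\in C_c^\infty(0,1)$ with $|\hat\chi|\ge1$ on $[0,1]$. Applying (2.2) to the real and imaginary parts of $\chi(t)e^{-2\pi ikt}$ shows that $\nu([k,k+1])\le C[k]^{-a}$. By Lemma 2.1, therefore,

$$|\langle g,\Sigma h\rangle|\le C\|g\|_{a-2}\|h\|_{a+2}.$$

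Together with (3.1) this bounds $T_{jj'}$. Summing over block diagonals shows that $T$, and hence $\Psi$, is bounded.

For the lower bound it suffices to write every $g\in\mathbb H$ as $\Psi x$ with $\|x\|\le C\|g\|_a$. Indeed, we then have $\|g\|_\Sigma^2=\langle x,\Psi^*g\rangle\le C\|g\|_\Sigma\|\Psi^*g\|$.

By (2.3) we may subtract a combination of the level 0 functions and assume that the first $r$ moments of $g$ vanish. Then $g=u^{(r)}$ on $\mathbb R$, where $u$ vanishes outside $[0,1]$, and the Sobolev norm of $u$ satisfies $\|u\|_{H^\sigma}\le C\|g\|_a$. For frequencies $|\xi|\ge1$ this bound is immediate. For $|\xi|\le1$, integrate by parts $r$ times and apply (2.3) to get $|\hat u(\xi)|\le C\|g\|_a$.

Let $Q_j$ be the orthogonal projection in $L^2(\mathbb R)$ onto the span of all $\phi_{jk}$, $k\in\mathbb Z$. Let $P_j$ project onto the span of those supported in $[0,1]$. The ranges of the $P_j$ are nested, and $P_0=0$. The wavelet characterization of Sobolev spaces [12, Chapter 2] gives

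$$\sum_{j\ge0}4^{j\sigma}\|u-Q_ju\|^2\le C\|u\|_{H^\sigma}^2.$$

By Bessel's inequality, $\|(Q_j-P_j)u\|^2$ is at most the integral of $u^2$ over the points within $h=m2^{-j}$ of an endpoint. There $u$ equals, up to sign, its $r$th backward or forward difference with step $h$. Thus

$$\|(Q_j-P_j)u\|^2\le C\int|\hat u(\xi)|^2\min(1,2^{-j}|\xi|)^{2r}\,d\xi.$$

Since $0<\sigma<r$, it follows that $\sum_j4^{j\sigma}\|u-P_ju\|^2\le C\|g\|_a^2$. Differentiating $u=\sum_{j\ge1}(P_j-P_{j-1})u$ a total of $r$ times gives the required representation, with $x_{jk}=2^{j\sigma}\langle(P_j-P_{j-1})u,\phi_{jk}\rangle$. □

Fix an integer $B\ge1$, and call the ordered pair $(\alpha,\beta)$ *near* if its levels differ by at most $B$. Two near pairs with positive levels are equivalent if one results from the other by translating both functions by the same integer multiple of $2^{-\min(|\alpha|,|\beta|)}$. A near pair involving level 0 is equivalent only to itself.

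Let $\mathcal P$ average the entries of a matrix over each of these finite classes, and set the entries of all other pairs to zero. This is an orthogonal projection for the Hilbert–Schmidt inner product. From $N$ observations we form

$$\widehat T=\mathcal PS,\qquad S_{\alpha\beta}=\frac1N\sum_{i=1}^N\langle X_i,\psi_\alpha\rangle\langle X_i,\psi_\beta\rangle.$$

**Lemma 3.2.** *If $x$ is supported on levels at most $J$ and $z\in\ell^2$, then*

$$\mathbb E\langle z,(\widehat T-T)x\rangle^2\le C\big(N^{-1}+4^{-B}\big)\|z\|^2\|x\|^2, \tag{3.2}$$

$$\mathbb E\|(\widehat T-T)x\|^2\le C\big(2^B(J+B)N^{-1}+4^{-B}\big)\|x\|^2. \tag{3.3}$$

*Proof.* By stationarity $T$ is constant on each class. Hence $\|\mathcal PT-T\|\le C2^{-B}$ by Lemma 3.1, which accounts for the bias.

For a finitely supported matrix $D$, normality gives $\operatorname{Var}\langle D,S\rangle_{HS}\le2\|T\|^2\|D\|_{HS}^2/N$. The choice $D=\mathcal P(z\otimes x)$ proves (3.2).

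Next take $D=\mathcal P(e_\alpha\otimes x)$, with $e_\alpha$ a coordinate vector, and sum over $\alpha$. A class meets each row at most once. If $n_{\alpha\beta}$ is the size of the class of $(\alpha,\beta)$, the total variance is therefore at most

$$\frac CN\sum_\beta x_\beta^2\sum_{\alpha:\,(\alpha,\beta)\text{ near}}\frac1{n_{\alpha\beta}}.$$

Pairs involving level 0 contribute at most $C2^B$ to the inner sum. For the others let $h=2^{-\min(|\alpha|,|\beta|)}$, and let $d_\alpha$ be the distance from the midpoint of the support of $\psi_\alpha$ to $\{0,1\}$. Both supports lie in an interval of length at most $1-d_\alpha+mh$, so

$$n_{\alpha\beta}\ge\max(1,\ d_\alpha/h-m-1)\ge c\,d_\alpha/h.$$

Level $j$ thus contributes a harmonic sum of size at most $Cj2^jh=Cj2^{(j-|\beta|)_+}$. Summing over the levels within $B$ of $|\beta|$ gives $C2^B(J+B)$. □

The number of coordinates, about $2^J$, enters (3.3) only through its logarithm. This is the gain from stationarity.

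## 4. The estimator of a Fourier coefficient

By (2.4), $\theta=\langle f,w\rangle_\Sigma$. We estimate $w$ from the regressors alone, and then correlate it with the responses.

By Lemma 3.1 there are $\tau>0$ and $\rho\in(0,1)$, depending only on $a$ and $L$, such that $A=I-\tau\Psi\Psi^*$ satisfies $0\le A\le\rho I$. For large $n$ put

$$\ell=\Big\lceil\frac{\log n}{\log(1/\rho)}\Big\rceil,\qquad B=\lceil\tfrac12\log_2n\rceil,\qquad n_i=\Big\lfloor\frac{n}{4(\ell-i+1)^2}\Big\rfloor,\quad1\le i\le\ell.$$

Then $\sum n_i<n/2$. Compute $\widehat T_1,\dots,\widehat T_\ell$ from disjoint subsamples of these sizes. Let $y^B$ be the restriction of $y$ to levels at most $B$, and define

$$x_0=0,\qquad x_i=x_{i-1}+\tau(y^B-\widehat T_ix_{i-1}),\qquad\hat w=\Psi x_\ell.$$

The vector $x_i$ is supported on levels at most $iB$, so $\hat w\in\mathbb H$. Finally, let $\hat\theta$ be the average of $\eta\langle X,\hat w\rangle$ over the unused observations.

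**Theorem 4.1.** *For $a>1$ and $L\ge1$ we have $c/n\le R_n(a,a,L)\le C/n$ for all $n$.*

*Proof.* For bounded $n$, the estimator 0 gives the upper bound by (2.4). Let $n$ be large.

Choose $x^*$ with $\Psi x^*=w$ and $\|x^*\|\le C$. Then $Tx^*=\Psi^*w=y$, and

$$x_i-x^*=(I-\tau T)(x_{i-1}-x^*)+\tau\zeta_i,\qquad\zeta_i=y^B-y-(\widehat T_i-T)x_{i-1}. \tag{4.1}$$

Here $\|I-\tau T\|\le1$ and $\|y^B-y\|\le Cn^{-1/2}$. Put $D_i=1+(\mathbb E\|x_i-x^*\|^2)^{1/2}$. Applying (3.3) conditionally on $x_{i-1}$, with $J=\ell B$, we get

$$D_i\le(1+Cn^{-1/4}\log^2n)D_{i-1}.$$

Since $\ell=O(\log n)$, it follows that $\max_i\mathbb E\|x_i\|^2\le C$.

Apply $\Psi$ to (4.1) and use $\Psi(I-\tau T)=A\Psi$. This gives

$$\langle f,\hat w-w\rangle_\Sigma=-\langle f,A^\ell w\rangle_\Sigma+\tau\sum_{i=1}^\ell\langle\Psi^*A^{\ell-i}f,\zeta_i\rangle.$$

The vectors $\Psi^*A^{\ell-i}f$ are nonrandom and have norm at most $C\rho^{\ell-i}$. By (3.2) and Minkowski's inequality, the root mean square of the left side is at most

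$$C\rho^\ell+Cn^{-1/2}\sum_{i=1}^\ell\rho^{\ell-i}(\ell-i+1)\le Cn^{-1/2}.$$

Given $\hat w$, the estimator $\hat\theta$ has mean $\langle f,\hat w\rangle_\Sigma$ and variance at most $4\|\hat w\|_\Sigma^2/n$. This proves the upper bound.

For the lower bound fix $\Sigma$, take $v^2=1/2$, and let $f=\pm cn^{-1/2}p$ with $c$ small. The Kullback–Leibler divergence between the two sample laws is at most $Cc^2$, so Le Cam's two-point inequality applies. □

## 5. Some results on entire functions

From now on $\Delta=a-b>0$. Constants, including those implied by $\asymp$, depend only on $a,b,p$ unless a subscript indicates otherwise.

The aim is to tie $\theta$, which belongs to a fixed frequency, to the behavior of $\hat f$ near an arbitrarily high frequency $M$. For this we use a function $F$ for which $F(x)^2[x]^{-a}$ has peaks of comparable size at $0$ and at $\pm M$.

Choose $\kappa$ such that

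$$\tfrac12<\kappa<\tfrac34,\qquad2\kappa-1<\Delta,\qquad\gamma:=a/2-\kappa\notin\mathbb Z. \tag{5.1}$$

Since $b>1$, we have $\gamma>0$. Of the two integers adjacent to $\gamma$, let $d$ be the odd one if $p$ is a sine and the even one otherwise. Put $q=(d+1-\gamma)/2\in(0,1)$. Fix a real polynomial $Q$ of degree $d$, with the parity of $d$, having $d$ simple zeros in $(-q,q)$. For large $M\in q+\mathbb N$ define

$$F(z)=M^{2\kappa}Q(z)\prod_{\pm}\frac{\Gamma(M\pm z)}{\Gamma(q\pm z)\,\Gamma(M+\kappa\pm z)}.$$

This is a real entire function with the parity of $d$. Its zero set $\Lambda$ consists of the zeros of $Q$ and the points

$$\pm q,\ \pm(q+1),\dots,\pm(M-1),\qquad\pm(M+\kappa),\ \pm(M+\kappa+1),\dots$$

The zeros are simple and separated, uniformly in $M$. Put

$$W(x)=[x]^\gamma\Big(\frac{M^2}{[x-M][x+M]}\Big)^\kappa.$$

**Lemma 5.1.** *Uniformly in $M$, in real $x$ and in $\lambda\in\Lambda$,*

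$$|F(x)|\asymp W(x)\operatorname{dist}(x,\Lambda),\qquad|F'(\lambda)|\asymp W(\lambda),\qquad\int W(x)^2[x]^{-a}dx\le C.$$

*Moreover, $|F''(\lambda)/F'(\lambda)|\le C$ for the zeros $\lambda>M$.*

*Proof.* By symmetry let $x\ge0$. By the reflection formula, the factor with the minus sign equals, up to sign, $\Gamma(1-q+x)/\pi$ times

$$\begin{cases}\sin\pi(q-x)\ \dfrac{\Gamma(M-x)}{\Gamma(M+\kappa-x)},&x\le M-\frac18,\\[2ex]\sin\pi(M+\kappa-x)\ \dfrac{\Gamma(1-\kappa+x-M)}{\Gamma(1+x-M)},&x\ge M-\frac18.\end{cases}$$

All arguments of gamma functions are now bounded below by a positive constant. In that range $\Gamma(y+s)/\Gamma(y)\asymp[y]^s$ for fixed $s$, and this ratio has a bounded logarithmic derivative.

The product of $Q$ and the sine has absolute value of order $[x]^d\operatorname{dist}(x,\Lambda)$, and $d+1-2q=\gamma$. This proves the first relation, and the second follows as $x\to\lambda$. At a zero $\lambda>M$, the quotient $F''/(2F')$ is the logarithmic derivative of the factor multiplying the sine, so it is bounded. Finally, for $x\ge0$,

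$$W(x)^2[x]^{-a}=\Big(\frac{M^2}{[x][x-M][x+M]}\Big)^{2\kappa}\le\Big(\frac1{[x]}+\frac1{[x-M]}\Big)^{2\kappa}, \tag{5.2}$$

and $2\kappa>1$. □

For $g\in\mathbb H$, the real and imaginary parts of $\hat g$ on $\mathbb R$ extend to an even and an odd entire function. Let $G$ be the one with the parity of $F$, and $H$ the other. Thus $|\hat g|^2=G^2+H^2$ on $\mathbb R$. If $k\ge0$ is the frequency of $p$, then

$$\langle g,p\rangle=s_pG(k),\qquad|s_p|\in\{1,\sqrt2\}. \tag{5.3}$$

For large $M$ the distance from $k$ to $\Lambda$ is a positive constant, so $|F(k)|\asymp1$.

The next lemma is a Lagrange interpolation formula (cf. [9]). Put

$$h_\lambda(z)=\frac1{z-\lambda}\quad(|\lambda|\le M/2),\qquad h_\lambda(z)=\frac{z^2}{\lambda^2(z-\lambda)}\quad(|\lambda|>M/2).$$

**Lemma 5.2.** *For $E\in\{G,H\}$ there are numbers $c_0(E)$ and $c_1(E)$, linear in $g$, such that*

$$\frac{E(z)}{F(z)}=c_0(E)+c_1(E)z+\sum_{\lambda\in\Lambda}\frac{E(\lambda)}{F'(\lambda)}h_\lambda(z), \tag{5.4}$$

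*with locally uniform convergence off $\Lambda$. Furthermore, $c_1(G)=c_0(H)=0$.*

*Proof.* Fix $M$. On the circles $|z|=M+\kappa+j+\frac12$, with $j$ a large integer, the reflection formula and Stirling's formula give

$$|F(z)|\asymp_M|z|^{\gamma-2\kappa}e^{\pi|\operatorname{Im}z|}.$$

In particular, $F$ has exponential type $\pi$. Since $|E(z)|\le\|g\|e^{\pi|\operatorname{Im}z|}$, we have $E/F=O(|z|^{3/2})$ on these circles. The terms of the series are $O(|\lambda|^{-3/2})$, locally uniformly.

Let $U$ be $E/F$ minus its principal parts at the poles $|\lambda|\le M/2$. The integrals of $U(\zeta)z^2/(\zeta^2(\zeta-z))$ over the circles tend to zero. The residue theorem gives (5.4), with $c_0=U(0)$ and $c_1=U'(0)$. Finally, $U$ is even for $E=G$ and odd for $E=H$. □

## 6. The lower bound and testing hypotheses

### 6.1. The regressor under the null hypothesis

For a constant $K\ge1$ to be chosen, define a stationary covariance operator by

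$$\langle g,\Sigma g\rangle=2\|g\|_a^2+K\sum_{\lambda\in\Lambda,\ |\lambda|\le M^2}[\lambda]^{-b}|\hat g(\lambda)|^2. \tag{6.1}$$

By Lemma 2.1,

$$2\|g\|_a^2\le\langle g,\Sigma g\rangle\le CK\|g\|_b^2. \tag{6.2}$$

We identify continuous linear functionals on $\mathcal H_\Sigma$ with their representers. Their norms and inner products refer to $\mathcal H_\Sigma$. Functionals depending only on $G$ are orthogonal to those depending only on $H$.

Put $m_\lambda=K[\lambda]^{-b}$ for $|\lambda|\le M^2$, and $m_\lambda=[\lambda]^{-a}$ otherwise. By (6.1) and Lemma 2.1, $\sum m_\lambda|\hat g(\lambda)|^2\le C\|g\|_\Sigma^2$. Hence, for $E\in\{G,H\}$ and any coefficients $t_\lambda$,

$$\Big|\sum_\lambda t_\lambda\frac{E(\lambda)}{F'(\lambda)}\Big|^2\le C\|g\|_\Sigma^2\sum_\lambda\rho_\lambda t_\lambda^2,\qquad\rho_\lambda:=\frac1{m_\lambda F'(\lambda)^2}. \tag{6.3}$$

The coefficients we meet will be compared with

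$$\omega_\lambda=\frac{M^2}{[\,|\lambda|-M\,]\,(|\lambda|+M)^2}.$$

**Lemma 6.1.** *We have $\sum_{|\lambda|\le M/2}\rho_\lambda[\lambda]^{-2}\le C/K$, and $\sum_\lambda\rho_\lambda\omega_\lambda^2\to0$ as $M\to\infty$.*

*Proof.* By symmetry consider $\lambda\ge0$. For $\lambda\le M^2$, Lemma 5.1 and (5.2) give

$$\rho_\lambda\asymp K^{-1}[\lambda]^{-\Delta}\Big(\frac{[\lambda][\lambda-M][\lambda+M]}{M^2}\Big)^{2\kappa}.$$

For $\lambda>M^2$ the same holds without the factor $K^{-1}[\lambda]^{-\Delta}$. The first sum is thus at most $CK^{-1}\sum[\lambda]^{2\kappa-\Delta-2}\le C/K$.

Up to constants, the four parts of the second sum are bounded by

$$\begin{aligned}
&M^{-2}\sum_{\lambda\le M/2}[\lambda]^{2\kappa-\Delta}=o(1),\\
&M^{-\Delta}\sum_{M/2<\lambda\le2M}[\lambda-M]^{2\kappa-2}=O(M^{2\kappa-1-\Delta}),\\
&M^{4-4\kappa}\sum_{2M<\lambda\le M^2}\lambda^{6\kappa-6-\Delta}=O(M^{2\kappa-1-\Delta}),\\
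&M^{4-4\kappa}\sum_{\lambda>M^2}\lambda^{6\kappa-6}=O(M^{8\kappa-6}).
\end{aligned}$$

All of them tend to zero by (5.1). □

Fix $N\in\mathbb N$, and let $\mu_l=M+\kappa+l-1$ for $1\le l\le N$. Define functionals by

$$z_l(g)=\sqrt{2m_{\mu_l}}\,G(\mu_l),\qquad u_l(g)=\frac{G'(\mu_l)}{F'(\mu_l)},$$

and define $\tilde z_l,\tilde u_l$ in the same way with $H$ in place of $G$. They are continuous by Lemma 2.1. Once $\mu_N\le M^2$, the lines at $\pm\mu_l$ in (6.1) give the Bessel inequality

$$\sum_{l=1}^N\big(z_l(g)^2+\tilde z_l(g)^2\big)\le\|g\|_\Sigma^2,\qquad g\in\mathcal H_\Sigma. \tag{6.4}$$

**Lemma 6.2.** *There are $K,c,C>0$, depending only on $a,b,p$, such that for every $N$, all sufficiently large $M$, and all $l\le N$,*

$$\|u_l\|\le C,\qquad\|\tilde u_l\|\le C,\qquad|\langle w,u_l\rangle|\ge c,\qquad\|z_l\|^2\ge\tfrac12.$$

*Proof.* We write $o(1)$ also for a functional whose norm tends to zero as $M\to\infty$, with $K$ and $N$ fixed. Comparing the constant terms of the Laurent expansions of (5.4) at $\mu=\mu_l$ gives

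$$\frac{E'(\mu)}{F'(\mu)}=c_0(E)+c_1(E)\mu+\sum_{\lambda\ne\mu}\frac{E(\lambda)}{F'(\lambda)}h_\lambda(\mu)+\frac{E(\mu)}{F'(\mu)}\Big(\frac2\mu+\frac{F''(\mu)}{2F'(\mu)}\Big).$$

Each coefficient of $E(\lambda)/F'(\lambda)$ here is at most $C_N\omega_\lambda$ in absolute value:

- For $|\lambda|\le M/2$, both quantities are of order $1/M$.
- For the other $\lambda\ne\mu$, use $|\mu-\lambda|\ge c_N[\,|\lambda|-M\,]$.
- For $\lambda=\mu$, use Lemma 5.1 and $\omega_\mu\ge c_N$.

Put $\beta(g)=c_0(G)$ and $\tilde\beta(g)=c_1(H)$. By (6.3) and Lemma 6.1,

$$u_l=\beta+o(1),\qquad\tilde u_l=\mu_l\tilde\beta+o(1). \tag{6.5}$$

Hence $u_l=u_1+o(1)$ and $\tilde u_l=(\mu_l/\mu_1)\tilde u_1+o(1)$. Since $|F'(\mu_1)|\asymp M^{a/2}$, Lemma 2.1 gives $\|u_1\|,\|\tilde u_1\|\le C$. This proves the first two bounds.

Let $w_0(g)=G(k)/F(k)$, so that $w=s_pF(k)w_0$ by (5.3). We have $|h_\lambda(k)|\le C/[\lambda]$ for $|\lambda|\le M/2$, and $|h_\lambda(k)|\le C|\lambda|^{-3}\le C\omega_\lambda$ otherwise. Evaluating (5.4) at $k$ and using Lemma 6.1 and (6.5), we obtain

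$$\|w_0-u_l\|\le C_1K^{-1/2}+o(1), \tag{6.6}$$

with $C_1$ independent of $K$.

To bound $\|w_0\|$ and $\|z_l\|$ from below, we evaluate these functionals at $H=0$ and

$$G=F\qquad\text{or}\qquad G=F_l,\quad F_l(x):=\frac{2\mu_lF(x)}{x^2-\mu_l^2}.$$

Both functions have the parity of $F$ and exponential type $\pi$, and both are bounded by $CW$ on $\mathbb R$. To justify their use, take an even real Schwartz function $\chi$ of type $\pi$ with $\chi(0)=1$. By the Paley–Wiener theorem, $G(tx)\chi((1-t)x)$ comes from an element of $\mathbb H$ for $\frac12<t<1$. As $t\uparrow1$ with $M$ fixed, the point values converge. So does (6.1), by dominated convergence and because its sum is finite.

Since $F$ vanishes on $\Lambda$, the value of (6.1) at $F$ is at most $C$, whatever $K$ is. Hence $\|w_0\|\ge c_*$ for some $c_*>0$ independent of $K$. Fix $K$ so that $C_1K^{-1/2}\le c_*/4$. For large $M$, (6.6) then gives $\langle w_0,u_l\rangle\ge\|w_0\|^2/2\ge c_*^2/2$, which proves the third bound.

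Finally, $F_l$ vanishes on $\Lambda\setminus\{\pm\mu_l\}$, and $|F_l(\pm\mu_l)|=|F'(\mu_l)|$. Therefore

$$\|z_l\|^2\ge\frac{2/\rho_{\mu_l}}{2/\rho_{\mu_l}+C}.$$

This tends to 1, because $\rho_{\mu_l}\le C_NM^{-\Delta}$. □

### 6.2. The alternatives

Each alternative is obtained, to first order, by displacing one pair of spectral lines $\pm\mu_l$.

**Theorem 6.1.** *Let $a>b>1$, and let $p$ be one of the functions (1.1). There are $L_0$ and $\theta_0>0$, depending only on $a,b,p$, with the following property. For every $n$ and $\varepsilon>0$ there are laws $P_0$ and $P_l$, with $l$ in a finite set $\mathcal I$, which satisfy Assumption 2.1 with $L=L_0$, such that $f=0$ under $P_0$, $\langle f,p\rangle=\theta_0$ under every $P_l$, and*

$$\Big\|P_0^{\otimes n}-\frac1{|\mathcal I|}\sum_{l\in\mathcal I}P_l^{\otimes n}\Big\|_{TV}\le\varepsilon.$$

*Proof.* Take $K$ from Lemma 6.2 and, given $N$, take $M$ so large that the lemma applies. Under $P_0$ let $X$ have covariance (6.1), and let $f=0$ and $v=1$.

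*The covariances.* Write $x\odot y=x\otimes y+y\otimes x$. For a small constant $t>0$, define on $\mathcal H_\Sigma$

$$A_l=t(z_l\odot u_l+\tilde z_l\odot\tilde u_l).$$

Then $\|A_l\|\le Ct\le1/4$. Define $\Sigma_l$ by

$$\langle g,\Sigma_lg\rangle=\langle g,(I+A_l)g\rangle_\Sigma=\langle g,\Sigma g\rangle+\frac{t\sqrt{2m_{\mu_l}}}{F'(\mu_l)}\ \frac d{dx}|\hat g(x)|^2\Big|_{x=\mu_l}.$$

At lag $h$, the kernel of the last term is a multiple of $h\sin2\pi\mu_lh$. So $\Sigma_l$ is stationary. It lies between $\frac34\Sigma$ and $\frac54\Sigma$. By (6.2), $\Sigma$ and all the $\Sigma_l$ belong to $\mathcal S(a,b,L_0)$ for a suitable constant $L_0$.

*The regression functions.* Put $\theta_l=\langle w,(I+A_l)^{-1}z_l\rangle$. We have

$$A_lz_l=t\big(\|z_l\|^2u_l+\langle u_l,z_l\rangle z_l\big),\qquad\|(I+A_l)^{-1}-I+A_l\|\le Ct^2.$$

With the constant $c$ of Lemma 6.2, it follows that

$$|\theta_l|\ge ct/2-C_2t^2-C_2|\langle w,z_l\rangle|.$$

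Fix $t$ so small that also $C_2t\le c/8$. Let $\mathcal I$ be the set of $l\le N$ with $C_2|\langle w,z_l\rangle|\le ct/8$. By (6.4) and (2.4), $|\mathcal I|\ge N-C$.

Put $\theta_0=ct/16$. For $l\in\mathcal I$ we have $|\theta_l|\ge4\theta_0$, and we set

$$s_l=\theta_0/\theta_l,\qquad f_l=s_l(I+A_l)^{-1}z_l\in\mathcal H_\Sigma.$$

Then $|s_l|\le1/4$ and $\langle w,f_l\rangle=\theta_0$. Under $\Sigma_l$, the variable $\langle X,f_l\rangle$ is defined as a mean square limit and has variance at most $1/12$. Let $P_l$ have parameters $\Sigma_l$ and $f_l$, with $v_l$ chosen so that $\operatorname{Var}\eta=1$.

It suffices to prove the bound for these laws. Indeed, each $f_l$ can afterwards be approximated in $\mathcal H_\Sigma$ by elements of $\mathbb H$, rescaled to keep the value $\theta_0$, with $v_l$ adjusted. The corresponding laws converge in total variation.

*The distance.* Consider the Gaussian family $\langle X,g\rangle+s\eta$, indexed by $(g,s)\in\mathcal H_\Sigma\oplus\mathbb R$, and let $e=(0,1)$. Its covariance operator is $I$ under $P_0$ and $I+B_l$ under $P_l$, where

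$$B_l=z_l\odot(tu_l+s_le)+\tilde z_l\odot t\tilde u_l. \tag{6.7}$$

This operator has rank at most 4 and norm at most $1/2$. The likelihood ratios thus depend on finitely many Gaussian coordinates, and integration gives

$$\int\frac{dP_l}{dP_0}\frac{dP_{l'}}{dP_0}\,dP_0=\det(I-B_lB_{l'})^{-1/2}.$$

Let $l,l'$ be independent and uniform on $\mathcal I$. The $\chi^2$-divergence of the mixture from $P_0^{\otimes n}$ then satisfies

$$1+\chi^2=\mathbb E_{l,l'}\exp\Big(\frac n2\sum_{i\ge1}\frac1i\operatorname{tr}\big((B_lB_{l'})^i\big)\Big),\qquad\big|\operatorname{tr}\big((B_lB_{l'})^i\big)\big|\le4^{1-i}. \tag{6.8}$$

Consider the inner products of $z_l$ or $\tilde z_l$ with one of the four vectors in the expression (6.7) for $B_{l'}$, together with those obtained by interchanging $l$ and $l'$. Let $\delta_{ll'}$ be their largest absolute value. By (6.4) and Lemma 6.2,

$$\mathbb E_{l,l'}\delta_{ll'}^2\le C/|\mathcal I|.$$

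Expanding the $i$th trace gives a finite sum of cyclic products of bounded inner products. Each product contains one of the inner products just considered. The trace is therefore at most $C_i\delta_{ll'}$ in absolute value, and tends to zero in probability as $N\to\infty$, uniformly in the admissible $M$.

By the bound in (6.8) and bounded convergence, $\chi^2\to0$ for fixed $n$. Since the total variation distance is at most $\sqrt{\chi^2}$, a large $N$ completes the proof. □

We can now return to the hypothesis tested in [13], namely

$$H_0:\ f\in\operatorname{span}(p_1,\dots,p_m),\qquad m\in\mathbb N.$$

**Theorem 6.2.** *Let $a>b>1$ and $L\ge L_0$, with $L_0$ and $\theta_0$ as in Theorem 6.1. Under Assumption 2.1, the following hold for every $n$.*

*(i) $\theta_0^2\le R_n(a,b,L)\le C$.*

*(ii) If $p=p_j$ with $j>m$, every level $\alpha$ test of $H_0$ has infimal power at most $\alpha$ over the alternatives with $\langle f,p_j\rangle=\theta_0$.*

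*(iii) For every confidence interval for $\theta$ with coverage at least $1-\alpha$ throughout the model, the probability that its length is at least $2\theta_0$ has supremum at least $1-2\alpha$ over the laws with $f=0$.*

*Proof.* Replacing $\eta$ by $-\eta$ in Theorem 6.1 gives a second mixture within $\varepsilon$ of $P_0^{\otimes n}$, under which $\theta=-\theta_0$. The average of the risks under the two mixtures is at least $\theta_0^2(1-2\varepsilon)$, and the estimator 0 gives the upper bound in (i).

Since $P_0$ satisfies $H_0$, a level $\alpha$ test has average power at most $\alpha+\varepsilon$ over the $P_l$. Under $P_0$, the interval in (iii) contains both $\theta_0$ and $-\theta_0$ with probability at least $1-2\alpha-2\varepsilon$. Now let $\varepsilon\downarrow0$. □

For $a=b$ and $p=p_j$ with $j>m$, by contrast, Theorem 4.1 and Chebyshev's inequality give a level $\alpha$ test of $H_0$. It rejects when $|\hat\theta|>\sqrt{C/(\alpha n)}$, and its power tends to one uniformly as $\sqrt n\,|\langle f,p_j\rangle|\to\infty$.

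**Remark 6.1.** Stationarity cannot be dropped from Theorem 4.1. In the proof of Theorem 6.1, take $\langle g,\Sigma g\rangle=2\|g\|_a^2$, any orthonormal $z_l$, $u_l=w$, and $\tilde z_l=\tilde u_l=0$. The resulting operators need not be stationary, but they satisfy (2.2) with $a=b$ and $L=3$, and the rest of the proof is unchanged. This special case is essentially the argument of [1] and [3].

**Remark 6.2.** The estimator of Section 4 uses $a$ and $L$. The lower bound concerns uniformity, with least favorable laws that depend on $n$, so it does not conflict with limit theorems at a fixed $(\Sigma,f)$. It imposes no bound on the $L^2$-norm of $f$, and it uses spectral lines. We have not proved it for small $L$, or for the narrower class in which a spectral density is bounded pointwise.
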